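# Cross-validated Pillai's trace statistics for two high-dimensional covariance matrices: a sharp dimension threshold under marginal moment bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the equality of two covariance matrices when the dimension $p$ and the sample sizes $n_1,n_2$ grow proportionally. The populations may have different distributions and arbitrary positive definite covariance matrices. No independent component model is assumed. We require only that standardized one-dimensional projections have bounded moments of some order $q>4$. If their kurtoses are bounded by $K_1,K_2\ge3$, the problem has a sharp threshold at $p_*=3n_1/K_1+3n_2/K_2$.

(1) If $\lim p/p_*<1$, an affine invariant, cross-validated Pillai's trace statistic is asymptotically standard normal under the null hypothesis. It is consistent whenever the relative Frobenius distance diverges, and this rate is optimal.

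(2) In the same range, a second test has asymptotic size at most $\alpha$ for all these populations. Under a normal null hypothesis, it can be made to agree with the quadratic Pillai test with probability arbitrarily close to one.

(3) Suppose the bound on the $q$th moment is not too small. If $\lim p/p_*>1$, every valid test is powerless against some alternatives with squared distance of order $p$. If $K_1>3$, valid tests that use only the two sample covariance matrices fail in this way at every dimension ratio.

## 1. Introduction

Tests of covariance matrices must be recalibrated when the dimension is comparable to the sample size. For one sample, Ledoit and Wolf [1] studied the sphericity and identity tests in this regime, and Cai and Ma [2] found the minimax separation rate of the identity test. For two samples, the problem is
$$H_0:\Sigma_1=\Sigma_2\qquad\text{vs.}\qquad H_1:\Sigma_1\ne\Sigma_2 .$$
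Li and Chen [3] estimated $\operatorname{tr}(\Sigma_1-\Sigma_2)^2$ without bias. Zhang, Wang and Zhu [4] gave a normal-reference calibration for this type of statistic, and Dörnemann [5] treated elliptical populations. A test of this distance is not affine invariant, so a few directions of large variance can hide differences in all the others.

Affine invariant tests use the eigenvalues of the Fisher or Beta matrix. Bai et al. [6] corrected the likelihood ratio test. Building on the central limit theorem (CLT) of Bai et al. [7], Zhang, Hu and Bai [8, 9] extended the likelihood ratio test and two Pillai's trace tests to the range $p<n_1+n_2$. These tests put no restriction on the common covariance matrix. However, each observation must be a linear image of a vector with independent, identically distributed (i.i.d.) entries. Remark 2 of [9] points out that even the kurtosis correction has no known consistent estimator outside this model. El Karoui [10] showed that limiting spectral distributions change for elliptical data, and CLTs for dependent coordinates, such as that of Yin and Zhou [11], impose conditions on quadratic forms.

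We ask what remains possible when the linear model is dropped and the covariance matrices stay unrestricted. Under $H_0$ the two distributions may differ, so the labels are not exchangeable.

Let $z_1^{(l)},\dots,z_{n_l}^{(l)}$, $l=1,2$, be the samples, with means $\mu_l$, covariance matrices $\Sigma_l$ and unbiased sample covariance matrices $S_l$. Put $n=n_1+n_2$. We measure departures from $H_0$ by the squared relative Frobenius distance
$$\rho=\operatorname{tr}\big[\{(\Sigma_1-\Sigma_2)(\Sigma_1+\Sigma_2)^{-1}\}^2\big]=\sum_{j=1}^p\Big(\frac{\lambda_j-1}{\lambda_j+1}\Big)^2\in[0,p),$$
where $\lambda_j$ are the eigenvalues of $\Sigma_1\Sigma_2^{-1}$.

The quadratic Pillai's trace is essentially $\operatorname{tr}[\{(S_1-S_2)S^{-1}\}^2]$, where $S$ is the pooled sample covariance matrix. We compute its factors from separate observations. Fix $M\ge4$ and divide sample $l$ into $M$ folds of size $m_l=\lfloor n_l/M\rfloor$, discarding the remainder. Let $S_{la}$ be the unbiased sample covariance matrix of fold $a$. For $a\ne b$, define
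$$D_a=S_{1a}-S_{2a},\qquad A_{ab}=\frac1n\sum_{e\ne a,b}\sum_{l=1}^2(m_l-1)S_{le},\qquad G_{ab}=A_{ab}^{-1},$$
$$\mathcal L_{ab}=\operatorname{tr}(D_aG_{ab}D_bG_{ab}).$$
We set $G_{ab}=0$ if $A_{ab}$ is singular. For any populations,
$$\mathbf E(\mathcal L_{ab}\mid G_{ab})=\operatorname{tr}\big[\{(\Sigma_1-\Sigma_2)G_{ab}\}^2\big].$$

We prove, under proportional growth and a marginal moment bound of order $q>4$, that tests built from these statistics are valid and rate optimal below the threshold $p_*$. Above it, no test has these properties over the whole moment class. For $K_1=K_2=3$, the threshold is the bound $n_1+n_2$ of [9]. To our knowledge, the threshold is new, as is a valid affine invariant test for this class and range of dimensions.

The main technical step is a lower bound on $A_{ab}$. Koltchinskii and Mendelson [12] and Oliveira [13] bound the smallest eigenvalue of a sample covariance matrix under moment conditions when $p/n$ is sufficiently small. Chafaï and Tikhomirov [14] reach all $p/n<1$ under a concentration condition. We need the exact range, for two populations with unrelated covariance matrices, when $p$ may exceed both sample sizes. Lemma 3 obtains it by counting leverages, a device also used by Mourtada [15], and then applying the small-ball method of [12].

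Several other ideas are borrowed. The studentization of $\mathcal L_{12}$ follows the cross U-statistics of Kim and Ramdas [16]. Leaving observations out to remove high-dimensional bias is familiar from Kline et al. [17]. Our lower bounds use mixtures in the spirit of [2], the triangular transformations of the Hunt–Stein theory [18], and rare contamination as in Bahadur and Savage [19].

Section 2 gives the asymptotic properties of the two tests. Section 3 compares them with all other tests. The comparison is theoretical, and no simulations are reported. The proofs are in the Appendix.

## 2. Asymptotic properties

Let $x^{(l)}=\Sigma_l^{-1/2}(z^{(l)}-\mu_l)$. This is only a standardization, and the coordinates of $x^{(l)}$ may be dependent. The populations may change with $n$.

We say that $x^{(l)}$ has *spread* $\pi_l\in(0,1]$ if, for every $\gamma>0$, there is $\delta>0$ such that for all large $n$,
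$$\mathbf P(|\Pi x^{(l)}|^2\ge\delta p)\ge\pi_l-\gamma$$
for every orthogonal projection $\Pi$ of rank at least $\gamma p$. Our assumptions are as follows.

1. The samples are independent, each is i.i.d., and $\Sigma_1,\Sigma_2$ are positive definite.
2. $p/n\to y\in(0,\infty)$ and $n_1/n\to c\in(0,1)$.
3. There are constants $q>4$ and $L$ such that $\mathbf E|v'x^{(l)}|^q\le L^q$ for all unit vectors $v$.
4. The populations have spreads $\pi_1,\pi_2$ with $y<(1-3/M)\{c\pi_1+(1-c)\pi_2\}$.

Fix $K_1,K_2\ge3$, $q>4$ and $L\ge(q\max_lK_l)^{1/2}$. Let $\mathcal P$ be the class of all pairs of populations that satisfy assumptions 1 and 3 and
$$\sup_{|v|=1}\mathbf E(v'x^{(l)})^4\le K_l,\qquad l=1,2.$$
Put
$$p_*=\frac{3n_1}{K_1}+\frac{3n_2}{K_2},\qquad y_*=\lim \frac{p_*}n .$$

Let $F=G_{12}D_1G_{12}$. Let $\hat\sigma_l^2$ be the sample variance of the numbers $(z_j^{(l)}-\bar z)'F(z_j^{(l)}-\bar z)$ over fold 2 of sample $l$, where $\bar z$ is the mean of that fold. Our first statistic is
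$$T=\mathcal L_{12}/\hat s,\qquad \hat s^2=\hat\sigma_1^2/m_1+\hat\sigma_2^2/m_2,$$
with $0/0=0$ and $t/0=\pm\infty$ according to the sign of $t$. It is invariant under a common nonsingular linear map and separate translations of the samples.

**Theorem 1.** *Under assumptions 1–4:*

*(i) If $H_0$ holds, then $T\stackrel{D}{\to}\mathcal N(0,1)$.*

*(ii) If $\rho\to\infty$, then $T\to+\infty$ in probability.*

*If $y<(1-3/M)y_*$, assumption 4 holds for every sequence in $\mathcal P$, so both conclusions are uniform over $\mathcal P$.*

**Remark 1.** Any $y<y_*$ is covered by taking $M$ large. Part (ii) needs no bound on the eigenvalues of $\Sigma_1\Sigma_2^{-1}$.

**Remark 2.** The spread $3/K_l$ is the worst case. Vectors with independent coordinates satisfying assumption 3 have spread one, by Chebyshev's inequality. So do their multiples by a scalar with a fixed distribution and no atom at zero, which include the multivariate $t$ distributions with more than four degrees of freedom. For such populations, Theorem 1 covers every $y<1$.

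The statistic $T$ uses one pair of folds. Averaging over all pairs recovers the power of the classical test for normal data. Assume $y<1$, and put
$$N=n-2,\quad c_n=\frac{n_1-1}N,\quad y_n=\frac pN,\quad \sigma_n^2=c_n(1-c_n)y_n(1-y_n).$$
For the Beta matrix $B=(n_1-1)S_1\{(n_1-1)S_1+(n_2-1)S_2\}^{-1}$, define
$$\Psi=\operatorname{tr}\big[\{B-(c_n+y_n-2c_ny_n)I\}^2\big],\qquad T_P=\frac{\Psi-\mathbf E_0\Psi}{2\sigma_n^2},$$
where $\mathbf E_0$ refers to normal populations under $H_0$. In that case $T_P\stackrel{D}{\to}\mathcal N(0,1)$, by Theorem 1.6 of [7] applied to a quadratic polynomial. Apart from an additive constant and the use of the weights $n_l-1$, $\Psi$ is a linear combination of the two statistics in [9]. For $n_1=n_2$ it is equivalent to the second one.

Let $t_\alpha$ be the upper $\alpha$ quantile of $\mathcal N(0,1)$. We call $\phi_P=\mathbf 1\{T_P>t_\alpha\}$ the *quadratic Pillai test*. The cross-validated counterpart of $T_P$ is
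$$\widetilde T=\frac{c_n(1-c_n)(1-y_n)^3}{2y_nM^2}\sum_{a\ne b}\mathcal L_{ab}.$$

A kurtosis check decides when $\widetilde T$ may be used. Divide fold 1 of sample $l$ into disjoint quadruples and let
$$\zeta_k=(z^{(l)}_{4k-3}-z^{(l)}_{4k-2})'G_{12}(z^{(l)}_{4k-1}-z^{(l)}_{4k}).$$
Let $\hat b_l$ be the average of $\zeta_k^4$ divided by the squared average of $\zeta_k^2$. For $0<2\eta<\alpha<1$, the test $\phi$ rejects when
$$T>t_\eta,\qquad\text{or}\qquad \widetilde T>t_{\alpha-2\eta}\ \text{ and }\ \max_l\hat b_l\le3+1/\log n .$$

**Theorem 2.** *There is $M_0=M_0(y,c,\alpha,\eta)$ such that, for every fixed $M\ge M_0$, the following hold under assumptions 1–4.*

*(i) If $H_0$ holds, then $\limsup\mathbf E\phi\le\alpha$.*

*(ii) If $\rho\to\infty$, then $\mathbf E\phi\to1$.*

*(iii) For normal populations under $H_0$, $\limsup\mathbf P(\phi\ne\phi_P)\le4\eta$.*

*Parts (i) and (ii) are uniform over $\mathcal P$ if $y<(1-3/M)y_*$.*

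**Remark 3.** Take a sequence of alternatives, or mixtures of alternatives, contiguous to the normal null. By (iii), the difference between the asymptotic powers of $\phi$ and $\phi_P$ is arbitrarily small when $\eta$ is small. Both tests are invariant, so this includes a single subcritical spike, whose rotation mixture is contiguous [20]. For other populations $\phi$ may be conservative, whereas the test based on $T$ has exact asymptotic size.

## 3. Comparison with other tests

Call a sequence of tests $\psi_n$, possibly randomized, *valid* if $\limsup_n\sup\mathbf E\psi_n\le\alpha<1$, where the supremum is over the pairs in $\mathcal P$ with $\Sigma_1=\Sigma_2$. Assumption 2 is in force throughout this section.

### 3.1. Arbitrary tests

The next theorem shows that neither the rate nor the threshold in Theorem 1 can be improved. The tests need not be invariant, and they may use $K_1,K_2,q$ and $L$.

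**Theorem 3.** *Let $\psi_n$ be valid.*

*(i) For every $R<\infty$, there are normal populations with $\rho\ge R$ for all large $n$ and $\limsup\mathbf E\psi_n<1$.*

*(ii) If $y>y_*$, there are pairs in $\mathcal P$ with*
$$\rho\ge\min\{p,\,2(p-p_*)\}-o(n)\qquad\text{and}\qquad\limsup\mathbf E\psi_n\le\alpha .$$

**Remark 4.** The separation needed therefore jumps from order one to order $p$ at the threshold. The bound in (ii) is sharp to first order. Deleting a coordinate lowers $\rho$ by at most two, because the generalized eigenvalues of $(\Sigma_1-\Sigma_2,\Sigma_1+\Sigma_2)$ lie in $(-1,1)$ and interlace. Hence $T$, applied to the first $\lfloor(1-\epsilon)p_*\rfloor$ coordinates with $M>3/\epsilon$, is consistent when $\rho\ge2(p-p_*)+3\epsilon p_*$. We do not treat the boundary $y=y_*$, nor the case $q=4$, which [9] allows within the linear model.

### 3.2. Tests based on the sample covariance matrices

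Recalibrating the Beta matrix cannot replace cross-validation.

**Theorem 4.** *Let $K_1>3$ and let $\psi_n$ be valid.*

*(i) If $\psi_n$ depends on the data only through $(S_1,S_2)$, then there are $c_0>0$ and normal populations with $\rho\ge c_0p$ for all large $n$ and $\limsup\mathbf E\psi_n\le\alpha$.*

*(ii) Whatever the form of $\psi_n$, normal populations with $\Sigma_2=(1+\delta/n_1)\Sigma_1$, for fixed $\delta>0$, satisfy $\limsup\mathbf E\psi_n\le\alpha$.*

**Remark 5.** Part (i) covers Pillai's traces, the likelihood ratio and Roy's largest root, with any critical value computed from $(S_1,S_2)$. Part (ii) concerns the alternatives simulated in [9], against which the linear Pillai's trace is very powerful. No test valid over $\mathcal P$ with $K_1>3$ can keep that power. By Theorem 2, the local power of the quadratic test can be kept below the threshold, up to an arbitrarily small loss.

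## 4. Appendix

For the lemmas and for Theorems 1 and 2, we may assume $q\le6$. Put $r=q/2\in(2,3]$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\|\cdot\|_s$ for the $L^s$ norm, and $\langle A,B\rangle=\operatorname{tr}A'B$. Constants $C$ do not depend on $n$. They may depend on $M$ unless stated otherwise. The standard concentration inequalities we use can be found in [21].

For a standardized vector $x$, put $Y=xx'-I$. Let $\mathcal C_l$ be the covariance operator of $Y$, acting on symmetric matrices, when $x=x^{(l)}$. Then $\mathcal K_l=\mathcal C_l-2\,\mathrm{Id}$ is the fourth cumulant tensor.

An *error matrix* is a matrix of one of two kinds:

- $\sum_i\psi_iY_i$, formed from at most $n$ independent standardized vectors satisfying assumption 3, with constants $|\psi_i|\le C/n$;
- $S-I$, where $S$ is the sample covariance matrix of a fold of standardized observations.

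**Lemma 1.** *Let $x,\tilde x$ be random vectors whose unit projections have $L^q$ norm at most $C$. Let $E,\tilde E$ be error matrices, and suppose all four are independent. For nonrandom $A,B$,*
$$\|x'A\tilde x\|_q\le C\|A\|_F,\qquad \|x'Ax\|_r\le C\|A\|_*,\qquad \|\operatorname{tr}EA\|_r\le Cn^{-1/2}\|A\|_*, \tag{1}$$
$$\|x'AEBx\|_r\le Cn^{-1/2}\|A\|_F\|B\|_F,\qquad \|\operatorname{tr}EA\tilde EB\|_r\le Cn^{-1}\|A\|_F\|B\|_F. \tag{2}$$
*For a fold of size $m$,*
$$\Big\|\operatorname{tr}\Big\{\Big(S-I-\frac1m\sum_iY_i\Big)A\Big\}\Big\|_2\le Cn^{-1}\|A\|_F. \tag{3}$$

*Proof.* Minkowski's inequality gives $\||A\tilde x|^2\|_r\le C\|A\|_F^2$. Conditioning on $\tilde x$ then proves the first bound. The second follows from the singular value decomposition. By Hölder's inequality,
$$\operatorname{tr}(xx'A\tilde x\tilde x'B)=(x'A\tilde x)(\tilde x'Bx)$$
has $L^r$ norm at most $C\|A\|_F\|B\|_F$. Centering in either vector at most doubles this norm.

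For error matrices of the first kind, the remaining bounds in (1) and (2) follow by applying the Marcinkiewicz–Zygmund inequality conditionally, once or twice. An error matrix of the second kind is the average, over permutations of the fold, of matrices of the first kind formed from the differences $(x_{2i-1}-x_{2i})/\sqrt2$. The triangle inequality therefore covers it.

Finally, $S-I-m^{-1}\sum Y_i=-\{m(m-1)\}^{-1}\sum_{i\ne j}x_ix_j'$. Terms belonging to different unordered pairs are uncorrelated, which gives (3). ∎

In particular, $\mathbf E\|E\|_F^2\le Cn$ and $\|\mathcal C_l\|_F^2=\mathbf E\langle Y,\tilde Y\rangle^2\le Cp^2$, where $\tilde Y$ is an independent copy of $Y$.

**Lemma 2.** *A standardized vector with $\sup_{|v|=1}\mathbf E(v'x)^4\le K$, where $K\ge3$, has spread $3/K$.*

*Proof.* Let $\Pi$ have rank $k$, and let $g\sim\mathcal N(0,I)$ be independent of $x$. Then
$$3\,\mathbf E|\Pi x|^4=\mathbf E(g'\Pi x)^4\le K\,\mathbf E|\Pi g|^4=Kk(k+2).$$
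Since $\mathbf E|\Pi x|^2=k$, the Paley–Zygmund inequality gives
$$\mathbf P(|\Pi x|^2\ge\epsilon k)\ge(1-\epsilon)^2\frac{3k}{K(k+2)},\qquad0<\epsilon<1. \qquad ∎$$

**Lemma 3.** *Under assumptions 1–4, there are $c_0>0$ and nonrandom indices $l=l(n)\in\{1,2\}$ such that $\mathbf P(A_{12}\succeq c_0\Sigma_l)\to1$.*

*Proof.* We first control all but a small fraction of the eigenvalues. Let $w_j$ be the observations in folds $4,\dots,M$, centered at their population means, and let $H=\sum w_jw_j'$. Sample $l$ supplies $\nu_l=(M-3)m_l$ of these vectors. By assumption 4, there is $\epsilon>0$ such that eventually
$$p\le\sum_l(\pi_l-3\epsilon)\nu_l .$$
Choose a nonrandom positive definite $J$ with $J\preceq\Sigma_1$ and $J\preceq\Sigma_2$. The leverages $h_j=w_j'(H+J)^{-1}w_j$ sum to at most $p$. Hence, for some $l$,
$$\mathbf Eh_j\le\pi_l-3\epsilon\qquad\text{for } j \text{ in sample } l. \tag{4}$$
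Change coordinates so that $\Sigma_l=I$, and thus $J\preceq I$.

Fix $\gamma\in(0,\epsilon)$, to be chosen below, and take $\delta$ from the definition of spread. Let $\mathcal N_H$ count the eigenvalues of $H$ below $\kappa p$, where $\kappa>0$ is a small constant. With $H_j=H-w_jw_j'$, we have
$$h_j=\frac{a_j}{1+a_j},\qquad a_j=w_j'(H_j+J)^{-1}w_j .$$
Suppose $H_j$ has at least $\gamma p$ eigenvalues below $\kappa p$, with spectral projection $\Pi$. Then $a_j\ge|\Pi w_j|^2/(\kappa p+1)$. For $\kappa$ small and $n$ large, it follows that $h_j\ge1-\epsilon$ with probability at least $\pi_l-\epsilon$, given $H_j$. Since $H_j\preceq H$,
$$\mathbf Eh_j\ge(\pi_l-2\epsilon)\,\mathbf P(\mathcal N_H\ge\gamma p).$$
By (4), $\mathbf P(\mathcal N_H<\gamma p)\ge\epsilon$.

Replacing one observation changes $\mathcal N_H$ by at most one, so $\operatorname{Var}\mathcal N_H\le n$ by the Efron–Stein inequality. Consequently $\mathcal N_H\le\gamma p+O_P(\sqrt n)$. Centering at the fold means changes $H$ by a matrix of rank at most $2M$. Call the result $H^\circ$. With probability tending to one, the spectral projection $\Pi_0$ of $H^\circ$ on $[0,\kappa p)$ has rank at most $2\gamma p$. Condition on such an $H^\circ$.

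If $|v|=1$ and $|(I-\Pi_0)v|^2\ge\gamma$, then $v'H^\circ v\ge\gamma\kappa p$. Let $\mathcal V$ be the set of the remaining unit vectors. From fold 3 of sample $l$, form the $s=\lfloor m_l/2\rfloor$ independent standardized differences $u_i=(x_{2i-1}-x_{2i})/\sqrt2$. These are orthonormal contrasts, so
$$nA_{12}\succeq H^\circ+\sum_{i\le s}u_iu_i'.$$
Put $f(t)=\min(|t|,1)$. The Paley–Zygmund inequality gives $\mathbf Ef(v'u_i)\ge c_1>0$, with $c_1$ depending only on $L$. With independent random signs $\varepsilon_i$, symmetrization and contraction give
$$\begin{aligned}\mathbf E\sup_{v\in\mathcal V}\Big|\sum_i\{f(v'u_i)-\mathbf Ef(v'u_i)\}\Big|
&\le4\,\mathbf E\Big|\Pi_0\sum_i\varepsilon_iu_i\Big|+4\sqrt\gamma\,\mathbf E\Big|\sum_i\varepsilon_iu_i\Big|\\&\le10\sqrt{\gamma ps}.\end{aligned}$$
Choose $\gamma$ so that this is at most $c_1s/4$. By the bounded differences inequality, the supremum is at most $c_1s/2$ with probability tending to one. On that event, the Cauchy–Schwarz inequality gives $\sum_i(v'u_i)^2\ge c_1^2s/4$ for all $v\in\mathcal V$. ∎

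Under $H_0$, invariance lets us take $\mu_l=0$ and $\Sigma_l=I$. Lemma 3 applies to every pair $a\ne b$. Together with the law of large numbers, it shows that with probability tending to one each $G=G_{ab}$ is nonsingular and satisfies
$$\|G\|\le C,\qquad\operatorname{tr}G^{-1}\le2p,\qquad\text{and hence}\qquad\operatorname{tr}G^2\ge p/4. \tag{5}$$

**Proof of the null part in Theorem 1.** Condition on $G=G_{12}$ satisfying (5). Put $\sigma_l^2=\langle F,\mathcal C_lF\rangle$. By Lemma 1, $\|F\|_F=O_P(\sqrt n)$. For a new observation from either population, the $L^r$ norm of $\langle Y,F\rangle$ given $F$ is also $O_P(\sqrt n)$. We claim that
$$\sqrt n/\sigma_1=O_P(1). \tag{6}$$

The tensor $\mathcal M=\mathbf E(G^{1/2}x^{(1)})^{\otimes4}$ is symmetric. It is therefore equally far from the tensors $(G_{ij}G_{kl})$ and $(G_{ik}G_{jl})$. By the triangle inequality, for independent $Y,\tilde Y$ from population 1,
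$$\mathbf E(\operatorname{tr}YG\tilde YG)^2=\|\mathcal M-(G_{ij}G_{kl})\|_F^2\ge\tfrac12\{(\operatorname{tr}G^2)^2-\operatorname{tr}G^4\}\ge p^2/C. \tag{7}$$

Let $\Theta$ be an independent centered Gaussian symmetric matrix with covariance operator $\mathcal C_1$. Then $Q=\langle G\Theta G,\mathcal C_1(G\Theta G)\rangle$ is a nonnegative Gaussian quadratic form, and its mean is the left side of (7). For $\epsilon>0$,
$$\mathbf P(Q\le\epsilon\,\mathbf EQ)\le e\,\mathbf Ee^{-Q/(\epsilon\mathbf EQ)}\le e(1+2/\epsilon)^{-1/2}.$$
Thus $p^2/Q=O_P(1)$.

Put $\psi_i=1/m_1$ in sample 1 and $\psi_i=-1/m_2$ in sample 2. Since $\|\Theta\|_F=O_P(p)$, (3) gives
$$\langle\Theta,F\rangle=\sum_{i\in\text{fold }1}\psi_i\langle Y_i,G\Theta G\rangle+O_P(1).$$
Given $\Theta$, the sum has independent centered terms and variance at least $Q/m_1$. Conditioning first on $Y_i$ shows that
$$\mathbf E|\langle Y_i,G\Theta G\rangle|^r\le C\,\mathbf E|\operatorname{tr}Y_iG\tilde YG|^r\le Cp^r.$$
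The conditional Lyapunov ratio is therefore $O_P(n^{1-r/2})$. The CLT yields $\sqrt n/|\langle\Theta,F\rangle|=O_P(1)$. Given $F$, however, $\langle\Theta,F\rangle\sim\mathcal N(0,\sigma_1^2)$. This proves (6).

Now condition on $F$. By (3),
$$\mathcal L_{12}=\sum_{i\in\text{fold }2}\psi_i\langle Y_i,F\rangle+O_P(n^{-1/2}).$$
The sum has variance $s^2=\sigma_1^2/m_1+\sigma_2^2/m_2$, and $1/s=O_P(1)$ by (6). Its Lyapunov ratio is $O_P(n^{1-r/2})$, so $\mathcal L_{12}/s\stackrel{D}{\to}\mathcal N(0,1)$.

Because $r>2$, the sample variance of the numbers $x_j'Fx_j$ in fold 2 of sample $l$ is $\sigma_l^2+o_P(n)$. Centering at the fold mean adds to the $j$th number a quantity common to all $j$, and
$$-\frac2{m_l}\Big(\langle Y_j,F\rangle+\sum_{k\ne j}x_j'Fx_k\Big).$$
The latter has conditional second moment $O_P(1)$. Hence $\hat\sigma_l^2=\sigma_l^2+o_P(n)$, and $\hat s/s\to1$ in probability. ∎

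**Proof of the power part in Theorem 1.** Take coordinates with $\Sigma_1+\Sigma_2=I$ and put $D=\Sigma_1-\Sigma_2$, so that $\rho=\|D\|_F^2$. Work on the event of Lemma 3, with $G=G_{12}$. Let
$$\Gamma_l=G^{1/2}\Sigma_lG^{1/2},\qquad\theta=\|\Gamma_1-\Gamma_2\|_F^2,\qquad\tau=\|\Gamma_1\|_F^2+\|\Gamma_2\|_F^2.$$
One of the two matrices $\Gamma_l$ has bounded operator norm. The triangle inequality gives
$$\tau\le C(p+\theta). \tag{8}$$

Let $\bar H=n^{-1}\sum w_jw_j'$, the sum being over all observations centered at their population means. Then $G^{-1}\preceq\bar H$. The function $X\mapsto\operatorname{tr}(XDXD)$ is increasing on positive semidefinite matrices. By the Cauchy–Schwarz inequality,
$$\rho^2\le\theta\operatorname{tr}(G^{-1}DG^{-1}D)\le\theta\operatorname{tr}(\bar HD\bar HD).$$
By (1) and $\|D\|_*^2\le p\rho$,
$$\mathbf E\operatorname{tr}(\bar HD\bar HD)=n^{-2}\sum_{i,j}\mathbf E(w_i'Dw_j)^2\le\rho+Cp\rho/n .$$
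Thus $\rho/\theta=O_P(1)$, and $\theta\to\infty$ in probability.

Write $D_a=D+\Sigma_1^{1/2}E_{1a}\Sigma_1^{1/2}-\Sigma_2^{1/2}E_{2a}\Sigma_2^{1/2}$, where the $E_{la}$ are error matrices. Hölder's inequality for Schatten norms gives
$$\|\Sigma_l^{1/2}GDG\Sigma_l^{1/2}\|_*\le\sqrt{\theta\tau},\qquad\|\Sigma_l^{1/2}G\Sigma_k^{1/2}\|_F^2\le\tau .$$
Apply Lemma 1 given $G$. For $\hat s$, use it with $x=x_j-\bar x$, and bound each sample variance by twice the average square. With $R_n=\sqrt{\theta\tau/n}+\tau/n$, we obtain
$$\mathcal L_{12}=\theta+O_P(R_n),\qquad\hat s=O_P(R_n).$$
By (8), $\tau/(n\theta)\to0$ in probability. Hence $R_n=o_P(\theta)$ and $T\to+\infty$.

The last assertion of the theorem follows from Lemma 2, since a limit that holds along every sequence in $\mathcal P$ holds uniformly. ∎

Theorem 2 needs three more lemmas.

**Lemma 4.** *Let the populations be normal, let $H_0$ and assumption 2 hold, and let $y<1$. For all large fixed $M$,*
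$$\limsup_n\mathbf E(\widetilde T-T_P)^2\le C/M,$$
*where $C$ depends only on $y$ and $c$.*

*Proof.* By Helmert transformations, there are independent vectors $g_1,\dots,g_N\sim\mathcal N(0,I)$ with
$$(n_l-1)S_l=\sum_{i\in I_l}g_ig_i',\qquad(m_l-1)S_{la}=\sum_{i\in I_{la}}g_ig_i'.$$
The sets $I_{la}\subset I_l$ are disjoint and omit fewer than $4M$ indices. Put $J_a=I_{1a}\cup I_{2a}$. Let
$$P_{ij}=g_i'\Big(\sum_kg_kg_k'\Big)^{-1}g_j,\qquad e_i=\mathbf 1\{i\in I_1\}-c_n.$$
We have $\operatorname{tr}B=\sum_{i\in I_1}P_{ii}$ and $\operatorname{tr}B^2=\sum_{i,j\in I_1}P_{ij}^2$. Using $\sum_jP_{ij}^2=P_{ii}$ and $e_i^2=c_n(1-c_n)+(1-2c_n)e_i$, we find
$$\Psi=\text{constant}+\sum_{i\ne j}e_ie_jP_{ij}^2+\sum_ie_i^2(P_{ii}-y_n)^2. \tag{9}$$

A $2\times2$ principal block of $P$ has the matrix Beta distribution with $p$ and $N-p$ degrees of freedom. Hence $\sqrt nP_{12}$ and $\sqrt n(P_{ii}-y_n)$ have bounded moments of every order, and the latter variables for $i=1,2$ are asymptotically independent. The last sum in (9) thus has variance $o(1)$.

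Let $v_2,v_1,v_0$ be the covariances of $P_{12}^2$ with $P_{12}^2,P_{13}^2,P_{34}^2$, respectively. Then $v_2=O(n^{-2})$. The sum $\sum_{j\ne1}P_{1j}^2=P_{11}-P_{11}^2$ has variance $O(n^{-1})$, so $v_1=O(n^{-3})$. The sum $\sum_{i\ne j}P_{ij}^2=p-Ny_n^2-\sum_i(P_{ii}-y_n)^2$ has variance $O(1)$, so $v_0=O(n^{-4})$. Bounding the covariance matrix by its absolute row sums gives, for any constants $a_{ij}$,
$$\operatorname{Var}\sum_{i\ne j}a_{ij}P_{ij}^2\le Cn^{-2}\sum_{i\ne j}a_{ij}^2. \tag{10}$$

Define
$$\tilde e_i=(-1)^{l-1}\frac{nc_n(1-c_n)}{M(m_l-1)},\qquad i\in I_{la}.$$
Then $\tilde e_i=e_i+o(1)$, and these numbers sum to zero on each $J_a$. Let $\sum^*$ run over pairs $(i,j)$ in different sets $J_a,J_b$. By (9) and (10),
$$\Big\|2\sigma_n^2T_P-\sum\nolimits^*\tilde e_i\tilde e_jP_{ij}^2\Big\|_2^2\le C/M+o(1).$$
On the other hand, by definition,
$$2\sigma_n^2\widetilde T=\sum\nolimits^*\tilde e_i\tilde e_j(1-y_n)^4(g_i'G_{ab}g_j/n)^2 .$$

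Put $X_{ij}=(1-y_n)^4(g_i'G_{ab}g_j/n)^2-P_{ij}^2$. The law of this array is invariant under permutations within each $J_a$. We may therefore permute the $\tilde e_i$ at random within each $J_a$, independently of the data. The resulting $M$ vectors are independent and centered, with covariance matrices of bounded norm. Thus
$$\mathbf E\Big(\sum\nolimits^*\tilde e_i\tilde e_jX_{ij}\Big)^2\le C\sum\nolimits^*\mathbf EX_{ij}^2 .$$

Let $W=\sum_{k\ne i,j}g_kg_k'$, and let $V$ be the $2\times2$ Gram matrix of $g_i,g_j$ with respect to $W^{-1}$. Woodbury's formula gives $P_{ij}=g_i'W^{-1}g_j/\det(I+V)$. The determinant is at least one and tends in probability to $(1-y)^{-2}$. The matrix $G_{ab}/n-W^{-1}$ has rank at most $2n/M+4M$ and norm at most $\|G_{ab}\|/n$. By the standard bounds on the smallest Wishart eigenvalue, each moment of $\|G_{ab}\|$ is asymptotically bounded, uniformly in large $M$. It follows that $\|g_i'G_{ab}g_j/n\|_4\le Cn^{-1/2}$ and
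$$\|(1-y_n)^2g_i'G_{ab}g_j/n-P_{ij}\|_4\le\{CM^{-1/2}+o(1)\}n^{-1/2}.$$
Hence $\mathbf EX_{ij}^2\le\{C/M+o(1)\}n^{-2}$, which proves the lemma. ∎

**Lemma 5.** *Suppose that assumptions 1–4 and $H_0$ hold, and that $\max_l\|\mathcal K_l\|_F=o(p)$. Let $f$ be bounded with three bounded derivatives. Then $\mathbf Ef(\widetilde T)-\mathbf E_0f(\widetilde T)\to0$.*

*Proof.* We use Lindeberg's replacement method. With $\psi_i$ as before and $\lambda>0$, define
$$\tilde D_a=\sum_{i\in\text{fold }a}\psi_iY_i,\qquad G^\lambda_{ab}=\Big(\frac1n\sum_{e\ne a,b}\ \sum_{i\in\text{fold }e}x_ix_i'+\lambda I\Big)^{-1},$$
$$U^\lambda=\sum_{a\ne b}\operatorname{tr}(\tilde D_aG^\lambda_{ab}\tilde D_bG^\lambda_{ab}).$$
On the event (5), $\|G^\lambda_{ab}\|\le C$ and $\|G_{ab}-G_{ab}^\lambda\|_F\le C(1+\lambda\sqrt p)$. By (2) and (3),
$$\sum_{a\ne b}\mathcal L_{ab}-U^\lambda=O_P(\lambda+n^{-1/2}),$$
uniformly in $\lambda$. This also holds for normal data, which have spread one. It therefore suffices to prove the assertion for $U^\lambda$ with $\lambda$ fixed. Constants may now depend on $\lambda$.

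Replace the observations one at a time by standard normal vectors. Consider observation $i$ in fold $e$, and let $\mathcal K$ be its cumulant tensor. Let $U_0$ be the current statistic with this observation deleted. In any term indexed by a pair of folds, write $G$ for the corresponding matrix $G^\lambda$ after the deletion. It is independent of the two folds in that pair. By the Sherman–Morrison formula, inserting a vector $x$ adds
$$\Delta(x)=2\psi_i\sum_{b\ne e}\langle Y,G\tilde D_bG\rangle+\sum_{a\ne b;\ a,b\ne e}(-2\omega\xi+\omega^2\chi),$$
where the first sum uses the pairs $(e,b)$, and
$$\omega=\frac1{1+x'Gx/n},\qquad\xi=\frac{x'G\tilde D_aG\tilde D_bGx}n,\qquad\chi=\frac{(x'G\tilde D_aGx)(x'G\tilde D_bGx)}{n^2}.$$

The following estimates hold both for the original vector $x$ and for its normal replacement $g$. Let $\mathbf E_x$ denote integration over $x$ alone. Given $G$ and $x$, Lemma 1 yields
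$$\|\xi\|_r\le Cn^{-3/2}|Gx|^2,\qquad\|\chi\|_r\le Cn^{-3}|Gx|^4. \tag{11}$$
Since $\omega|Gx|^2\le n/\lambda$, and (2) applies to the first sum,
$$\|\omega^2\chi\|_r\le Cn^{-1},\qquad\|\Delta\|_r\le Cn^{-1/2}. \tag{12}$$
Put $\bar\omega=(1+\operatorname{tr}G/n)^{-1}$. Then
$$\mathbf E_x(\omega-\bar\omega)^2\le(2+\|\mathcal K\|_F)\|G\|_F^2/n^2=o(1),$$
uniformly in $G$. As $|\omega-\bar\omega|\le1$, all its moments are $o(1)$.

*First moments.* The matrix $J=\mathbf E_x\{(\omega-\bar\omega)xx'\}$ depends only on $G$ and satisfies $\|J\|=o(1)$. By (2),
$$\mathbf E_x\{(\omega-\bar\omega)\xi\}=n^{-1}\operatorname{tr}(\tilde D_aG\tilde D_bGJG)$$
is $o(n^{-1})$ in $L^2$. By (11), Hölder's inequality and $q>4$, we also have $\mathbf E|(\omega^2-\bar\omega^2)\chi|=o(n^{-1})$. So $\omega$ may be replaced by $\bar\omega$.

Now $\mathbf E_xY=0$, $\mathbf E_x\xi=\mathbf E_g\xi$, and
$$\mathbf E_x\chi-\mathbf E_g\chi=n^{-2}\langle G\tilde D_aG,\mathcal K(G\tilde D_bG)\rangle .$$
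Given $G$, the matrices $G\tilde D_aG$ and $G\tilde D_bG$ are independent and centered. Their covariance operators have Frobenius norm at most $Cp/n\le C$. The last display thus has $L^2$ norm at most $Cn^{-2}\|\mathcal K\|_F$. Therefore
$$\mathbf E|\mathbf E_x\Delta(x)-\mathbf E_g\Delta(g)|=o(n^{-1}). \tag{13}$$

*Second moments.* By (11), $\|(\omega-\bar\omega)\xi\|_2=o(n^{-1/2})$. By (2), $\|\mathbf E_x\xi\|_2=O(n^{-1})$. Together with (12), these bounds give $\|\Delta(x)-\langle Y,R\rangle\|_2=o(n^{-1/2})$, where
$$R=2\psi_i\sum_{b\ne e}G\tilde D_bG-\frac2n\sum_{a\ne b;\ a,b\ne e}\bar\omega\,G\tilde D_aG\tilde D_bG .$$
The second moments of $\langle Y,R\rangle$ under $x$ and $g$ differ by $\langle R,\mathcal KR\rangle$.

Write $R=\sum_kR_k$, where the $R_k$ are the finitely many symmetrized summands. Given its own matrix $G$, each $R_k$ is centered, and its covariance operator has Frobenius norm at most $Cn^{-2}$. For the first sum, this follows from the covariance bound above and $|\psi_i|\le C/n$. For the second, (2) bounds the operator norm of the covariance by $Cn^{-3}$, and the space has dimension at most $p^2$. With $|\mathcal K|$ the operator absolute value,
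$$\mathbf E|\langle R,\mathcal KR\rangle|\le C\sum_k\mathbf E\langle R_k,|\mathcal K|R_k\rangle\le Cn^{-2}\|\mathcal K\|_F .$$
Hence
$$\mathbf E|\mathbf E_x\Delta(x)^2-\mathbf E_g\Delta(g)^2|=o(n^{-1}). \tag{14}$$

Expand $f(U_0+\Delta)$ to second order. The remainder is at most $C|\Delta|^r$, whose mean is $o(n^{-1})$ by (12). By (13) and (14), each replacement changes the expectation by $o(n^{-1})$, uniformly in $i$. There are at most $n$ replacements. ∎

**Lemma 6.** *Suppose that assumptions 1–4 and $H_0$ hold. If $\liminf\|\mathcal K_l\|_F/p>0$, then $\mathbf P(\hat b_l\le3+1/\log n)\to0$. For a normal population, this probability tends to one.*

*Proof.* Condition on $G=G_{12}$ satisfying (5). Let $u,\tilde u$ be independent standardized differences from population $l$. Their cumulant tensor is $\mathcal K_l/2$. By (1) and $q>4$, the law of large numbers gives $\hat b_l-b\to0$ in probability, where
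$$b=\mathbf E(u'G\tilde u)^4/(\operatorname{tr}G^2)^2 .$$
Put $\mathcal K^G=(G^{1/2})^{\otimes4}\mathcal K_l$. The numerator of $b$ is the squared norm of the fourth moment tensor of $G^{1/2}u$. Splitting that tensor into its cumulant and its three Gaussian pairings gives
$$(b-3)(\operatorname{tr}G^2)^2=\tfrac14\|\mathcal K^G\|_F^2+6\operatorname{Var}(u'G^2u)-6\operatorname{tr}G^4. \tag{15}$$
For normal data, $b=3+O(1/p)$ and $\hat b_l-b=O_P(n^{-1/2})$. This proves the second claim.

For the first, let $\Pi$ be the spectral projection of $G$ on $[\epsilon,\infty)$. By (5), $\Pi^\perp=I-\Pi$ has rank at most $2\epsilon p$. By (1) and Hölder's inequality,
$$\|(\Pi^\perp\otimes I^{\otimes3})\mathbf Ex^{\otimes4}\|_F^2=\mathbf E\{(x'\Pi^\perp\tilde x)(x'\tilde x)^3\}\le C\sqrt\epsilon\,p^2 .$$
The same bound holds for a normal vector. Treating the four indices in turn, we get $\|\mathcal K_l-\Pi^{\otimes4}\mathcal K_l\|_F\le C\epsilon^{1/4}p$. Hence
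$$\|\mathcal K^G\|_F\ge\epsilon^2\big(\|\mathcal K_l\|_F-C\epsilon^{1/4}p\big).$$
For a small fixed $\epsilon$, the right side is at least a positive multiple of $p$. By (5) and (15), $b-3$ is then bounded below by a positive constant. ∎

**Proof of Theorem 2.** Part (ii) follows from Theorem 1.

For (i), Theorem 1 gives $\mathbf P(T>t_\eta)\to\eta$. Passing to a subsequence, we may assume one of two cases. If $\|\mathcal K_l\|_F/p$ is bounded away from zero for some $l$, the kurtosis check fails with probability tending to one, by Lemma 6.

Otherwise $\max_l\|\mathcal K_l\|_F=o(p)$. Choose a smooth $f$ with
$$\mathbf 1\{t>t_{\alpha-2\eta}\}\le f(t)\le\mathbf 1\{t>t_{\alpha-3\eta/2}\}.$$
By Lemmas 4 and 5,
$$\limsup\mathbf P(\widetilde T>t_{\alpha-2\eta})\le\alpha-3\eta/2+\|f'\|_\infty\sqrt{C/M}.$$
This is at most $\alpha-\eta$ for $M\ge M_0$, which proves (i).

For (iii), the kurtosis check passes with probability tending to one. By Lemma 4, for $M\ge M_0$ the events $\{\widetilde T>t_{\alpha-2\eta}\}$ and $\{T_P>t_{\alpha-2\eta}\}$ differ with limiting probability at most $\eta$. The events $\{t_\alpha<T_P\le t_{\alpha-2\eta}\}$ and $\{T>t_\eta\}$ contribute $2\eta$ and $\eta$. Uniformity follows as in Theorem 1. ∎

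**Proof of the rate part in Theorem 3.** Let population 2 be $\mathcal N(0,I)$, and put $h=\lfloor p/2\rfloor$. Draw an $h\times h$ matrix $H$ with i.i.d. $\mathcal N(0,t/h^2)$ entries, where $t>2R$. Given $H$, obtain population 1 from a standard normal vector by adding $H$ times its first $h$ coordinates to its next $h$ coordinates. In probability, $\|H\|\to0$ and $\|H\|_F^2\to t$, so $\rho\to t/2$.

Let $U$ be the $h\times n_1$ matrix formed by the first $h$ coordinates of sample 1. Given $U$, under the mixture the next $h$ rows are independent $\mathcal N(0,I+th^{-2}U'U)$ vectors. Both Kullback–Leibler divergences between the mixture and the standard normal null are therefore at most
$$\tfrac14\,h\,t^2h^{-4}\,\mathbf E\|U'U\|_F^2=O(1).$$
The two sequences are mutually contiguous. Hence the mixture power of a valid test stays bounded away from one. Since $\rho\ge R$ with prior probability tending to one, some such $H$ has the required property. ∎

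**Proof of the threshold part in Theorem 3.** Let $\pi_l=3/K_l$ and $x^{(l)}=\pi_l^{-1/2}\beta g$, where $\beta\sim\mathrm{Bernoulli}(\pi_l)$ is independent of $g\sim\mathcal N(0,I)$. Every projection has kurtosis $K_l$, and all pairs of nonsingular linear images belong to $\mathcal P$. Put $k=\lceil p_*+n^{2/3}\rceil$, which is less than $p$ for large $n$. With probability tending to one, at most $k$ observations are nonzero.

We define a covariance matrix $\Lambda$ whose leading $k\times k$ block is $I_k$. For $i\le\min(k,p-k)$, give coordinates $i$ and $k+i$ the covariance matrix
$$\begin{pmatrix}1&a\\a&1+a^2\end{pmatrix}.$$
Give the remaining coordinates variance one if they are among the first $k$, and variance $a$ otherwise. All other covariances are zero. As $a\to\infty$, the eigenvalues of each $2\times2$ block tend to $0$ and $\infty$. We can thus choose $a=a_n$ so that the pair $(\Lambda,I)$ has
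$$\rho\ge\min\{p,2(p-k)\}-1.$$

Apply to both $(I,I)$ and $(\Lambda,I)$ the random change of coordinates
$$\begin{pmatrix}I_k&0\\tH&I_{p-k}\end{pmatrix},$$
where $H$ has i.i.d. standard normal entries. This preserves $\rho$ and membership in $\mathcal P$.

Split the original matrix of nonzero observations into its first $k$ rows $Z_1$ and its other rows $Z_2$. The transformed data are equivalent to the pattern of zero observations together with
$$(Z_1,\ HZ_1+Z_2/t).$$
If $Z_1$ has at most $k$ columns, it almost surely has full column rank. Given the original data, $HZ_1$ is then a nondegenerate Gaussian matrix. Its law and its translate by $Z_2/t$ approach each other in total variation as $t\to\infty$.

The zero pattern and $Z_1$ have the same joint law under the two pairs. By dominated convergence, we can choose $t=t_n$ so that the null and alternative mixtures are $o(1)$ apart in total variation. The average power of a valid test is then at most $\alpha+o(1)$, and so is its power at some component of the mixture. ∎

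**Proof of Theorem 4.** (i) Let population 2 be standard normal. Put $\nu=n_1-1$ and $k=\lfloor\min(p,\nu)/2\rfloor$. Choose $\tau\in(0,1)$ with $3(1+\tau^2)\le K_1$. Obtain population 1 from a standard normal vector by multiplying its first $k$ coordinates by one independent scalar $\varrho$, where $\varrho^2=1\pm\tau$ with equal probabilities. This pair belongs to $\mathcal P$ and satisfies $H_0$.

Let $V$ be an $n_1\times\nu$ matrix of orthonormal contrasts, and put $\Omega=V'\operatorname{diag}(\varrho_j^2)V$. Given $\Omega$, the matrix $\nu S_1$ is distributed as the Gram matrix of the rows of $X_1\Omega^{1/2}$ and $X_2$. Here $X_1,X_2$ are independent standard normal matrices with $\nu$ columns and $k$ and $p-k$ rows. Since $X_2$ is invariant under right rotations, this law is determined by the law of $X_1\Omega X_1'$.

Write $X_1=W^{1/2}H$, where $W$ is Wishart and $H$ is an independent uniformly distributed matrix with orthonormal rows. With $\Gamma=H\Omega H'$,
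$$X_1\Omega X_1'=W^{1/2}\Gamma W^{1/2}\stackrel{D}{=}\Gamma^{1/2}W\Gamma^{1/2}.$$
Indeed, the last two matrices have the same eigenvalues, and both have orthogonally invariant laws. Thus $(S_1,S_2)$ has exactly the same law as for *normal* populations with $\Sigma_2=I$ and the random covariance matrix $\Sigma_1=\operatorname{diag}(\Gamma,I_{p-k})$.

It remains to bound $\rho$ under this prior. Let $d_i$ be the eigenvalues of $\Omega-I$. They lie in $[-\tau,\tau]$, and interlacing gives $\sum d_i^2\ge(n_1-2)\tau^2$. With $\Pi=H'H$,
$$\begin{aligned}\mathbf E(\|\Gamma-I\|_F^2\mid\Omega)&=(\mathbf E\Pi_{11}^2-\mathbf E\Pi_{12}^2)\sum d_i^2+\mathbf E\Pi_{12}^2\Big(\sum d_i\Big)^2\\&\ge\{k^2/\nu^2-o(1)\}(n_1-2)\tau^2 .\end{aligned}$$
The function $H\mapsto\|\Gamma-I\|_F$ is $2\tau$-Lipschitz, so it concentrates under the uniform distribution. Also $\rho\ge\|\Gamma-I\|_F^2/9$. Hence $\rho\ge c_0p$ with prior probability tending to one, for some $c_0>0$. The average power equals the rejection probability at the null pair, which proves (i).

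(ii) Put $\epsilon=n^{-1-1/q}$. Let population 2 be $\mathcal N(\mu_2,(1+\delta/n_1)\Sigma_1)$, and replace population 1 by
$$(1-\epsilon)\,\mathcal N(\mu_1,\Sigma_1)+\epsilon\,\mathcal N\Big(\mu_1,\Big(1+\frac{\delta}{n_1\epsilon}\Big)\Sigma_1\Big).$$
The two covariance matrices are now equal. Since $\epsilon(n\epsilon)^{-q/2}\to0$, the standardized marginal moments of orders $4$ and $q$ tend to their normal values. The pair therefore belongs to $\mathcal P$ for large $n$. Its joint sample law is within $n_1\epsilon\to0$, in total variation, of the stated normal alternative. ∎

## References

[1] O. Ledoit, M. Wolf, Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size, Ann. Statist. 30 (2002).

[2] T. T. Cai, Z. Ma, Optimal hypothesis testing for high dimensional covariance matrices, Bernoulli 19 (2013).

[3] J. Li, S. X. Chen, Two sample tests for high-dimensional covariance matrices, Ann. Statist. 40 (2012).

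[4] J.-T. Zhang, J. Wang, T. Zhu, Two-sample test for high-dimensional covariance matrices: a normal-reference approach, arXiv:2212.12338.

[5] N. Dörnemann, Two-sample covariance inference in high-dimensional elliptical models, arXiv:2507.02640.

[6] Z. Bai, D. Jiang, J. Yao, S. Zheng, Corrections to LRT on large-dimensional covariance matrix by RMT, Ann. Statist. 37 (2009).

[7] Z. Bai, J. Hu, G. Pan, W. Zhou, Convergence of the empirical spectral distribution function of Beta matrices, Bernoulli 21 (2015).

[8] Q. Zhang, J. Hu, Z. Bai, Invariant test based on the modified correction to LRT for the equality of two high-dimensional covariance matrices, Electron. J. Stat. 13 (2019).

[9] Q. Zhang, J. Hu, Z. Bai, Modified Pillai's trace statistics for two high-dimensional sample covariance matrices, arXiv:2001.00397.

[10] N. El Karoui, Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond, Ann. Appl. Probab. 19 (2009).

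[11] Y. Yin, W. Zhou, Traces of complex dependence: the GHOST framework for high-dimensional covariance inference, arXiv:2605.11372.

[12] V. Koltchinskii, S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, Int. Math. Res. Not. (2015).

[13] R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, Probab. Theory Related Fields 166 (2016).

[14] D. Chafaï, K. Tikhomirov, On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence, Probab. Theory Related Fields 170 (2018).

[15] J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, Ann. Statist. 50 (2022).

[16] I. Kim, A. Ramdas, Dimension-agnostic inference using cross U-statistics, Bernoulli 30 (2024).

[17] P. Kline, R. Saggio, M. Sølvsten, Leave-out estimation of variance components, Econometrica 88 (2020).

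[18] E. L. Lehmann, J. P. Romano, Testing Statistical Hypotheses, 3rd ed., Springer, 2005.

[19] R. R. Bahadur, L. J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, Ann. Math. Statist. 27 (1956).

[20] A. Onatski, M. J. Moreira, M. Hallin, Asymptotic power of sphericity tests for high-dimensional data, Ann. Statist. 41 (2013).

[21] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
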